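# THE PRICE OF A STABLE LAG SUMMARY: SHARP PAYLOAD–CONDITIONING TRADE-OFFS FOR LINEAR COMPRESSION OF GRAM MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-shot federated forecaster can replace an $L\times L$ Gram moment by its $L$ diagonal averages. This summary is linear and exact on stationary moments, but it can turn a well-conditioned system into a singular one. We ask how much stability each additional transmitted value buys. For every payload, we determine up to absolute constants the least spectral-norm distortion of a linear compressor that is exact on Toeplitz matrices. With $L$ values the optimum has order $\sqrt{\log L/\log\log L}$, which diagonal averaging does not attain. With $1.01L$ values it falls to order $\log\log\log L$, and this triple logarithm is necessary. Bounded distortion is possible exactly when the payload is $L^{1+\Omega(1)}$. Preserving positive semidefiniteness takes exactly $\lfloor (L+1)^2/4\rfloor$ values, and nearly preserving it takes nearly as many. The upper bounds are explicit, and the lower bounds cover arbitrary linear measurements and reconstructions.

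## 1 INTRODUCTION

Analytic federated forecasting fits a linear model from pooled second moments (Alsulaimawi, 2026). For a history of length $L$, the Gram moment $G$ has order $L^2$ entries. FedTinyTS (Anonymous, 2027) uploads only its diagonal averages and solves with the Toeplitz matrix $\Pi(G)$ that they define. Its authors observe that $\Pi$ can destroy positive semidefiniteness. Their Assumption 4 therefore requires both $G$ and $\Pi(G)$ to be well conditioned.

Could a different or slightly larger summary remove the second requirement? A replacement should have three properties. **(1) Linearity.** Compression and reconstruction should commute with pooling. **(2) Stationary exactness.** Toeplitz moments should be reproduced without bias. **(3) Stability.** A departure from stationarity should not be greatly amplified.

Let $\mathbb S_L$ be the space of real symmetric $L\times L$ matrices with the spectral norm. A *compressor with payload $m$* is a linear map $\Phi:\mathbb S_L\to\mathbb S_L$ of rank at most $m$ that fixes every symmetric Toeplitz matrix. Equivalently, the client sends $m$ linear measurements and the server reconstructs linearly. The output need not be Toeplitz. The *distortion* of $\Phi$ is its operator norm $\|\Phi\|$, and $K(L,m)$ denotes the least distortion at payload $m\ge L$. Distortion determines exactly which condition numbers are safe to compress (Proposition 1). We make three contributions.

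- We construct a compressor for every payload. One percent more values than the lag profile reduces distortion from at least order $\sqrt{\log L}$ to order $\log\log\log L$.
- We prove a matching lower bound at every payload (Theorem 1).
- We find the exact payload at which positive semidefiniteness can be preserved, and show that this threshold is stable (Theorem 2).

## 2 RELATED WORK

**Structured moments for forecasting.** Toeplitz–Hankel structure has been used to reduce messages (Anonymous, 2027) and parameter counts (Zhang et al., 2026). Arjevani & Shamir (2015) prove quadratic one-round lower bounds for unstructured quadratic objectives. Two classical operations preserve positivity (Stoica & Moses, 2005). The biased autocovariance estimator gives up stationary exactness, while forward–backward averaging keeps quadratically many values. Theorem 2 shows that the latter is optimal.

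**Projections onto Hankel and Toeplitz matrices.** The closest results concern projections, which correspond to $m=L$. Averaging is bounded on the Schatten classes $S_p$ for $1<p<\infty$, whereas a theorem of Kislyakov excludes any bounded projection onto infinite Hankel matrices in operator norm (see Peller, 2003). De la Salle (2009) shows that the $S_p$ norm of averaging grows as $\sqrt p$, the counterpart of $\sqrt{\log L}$ here. Our test on lacunary diagonals in Section B.4 belongs to this tradition. We know of no earlier determination of the best finite projection, or of the trade-off for $m>L$.

Fixing a subspace by an operator of small rank and norm is the subject of the uniform approximation property. Johnson & Pisier (1991) show that proportional rank suffices for *every* subspace only in weak Hilbert spaces, which does not decide the Toeplitz case. We borrow the use of traces to exploit rank from that theory. We also use the dyadic splitting of a triangle (Kwapień & Pełczyński, 1970) and the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991).

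**Positive maps.** By Arveson's (1972) boundary theorem, a completely positive map fixing all complex Toeplitz matrices is the identity. Recent work studies completely positive maps and preservers defined on the Toeplitz space itself (Duhan & Jindal, 2026; Ahmed et al., 2026). Our maps act on all real symmetric matrices and need only be positive, or approximately so.

## 3 PROPOSED METHOD

Write the payload as $m=L+k$. All logarithms have base two. Set

$$\xi=\log\Big(4+\frac{L}{k+1}\Big),\qquad \zeta=\log\Big(4+\frac{\log L}{\log(2+k/L)}\Big).\tag{1}$$

We assume $L\ge4$ and $k\le L^2$, using $\Pi$ for smaller $L$ and the identity for larger $k$.

The instability comes from short diagonals, so we use coordinates centered at the corner. Let $n=\lfloor L/2\rfloor$ and

$$X=\mathsf c(G),\qquad X[a,b]=G[a,L-1-b]\quad(0\le a,b<n).$$

Let $\mathsf e(X)\in\mathbb S_L$ contain this corner, its mirror image, and zeros elsewhere. Then $\mathsf c$ is a contraction and $\mathsf e$ is an isometry. For $u<n$, the antidiagonal $a+b=u$ of $X$ is the whole diagonal of $G$ at lag $L-1-u$. A Toeplitz $G$ gives a Hankel $X$, whose entries depend only on $a+b$.

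Extend matrices by zero. For a function $g$ and an integer interval $I$, define

$$(g\cdot X)[a,b]=g(a+b)X[a,b],\qquad \mathsf A_I(X)[a,b]=\frac1{|I|}\sum_{\rho\in I}X[\rho,a+b-\rho].$$

Let $\mathsf R_\ell(X)$ equal $\mathsf A_I(X)$ on each row strip $I=[t\ell,(t+1)\ell)$, $t\ge0$. We join the phases with the trapezoids

$$V_j(u)=2(1-2^{-j-1}|u|)_+-(1-2^{-j}|u|)_+,$$

which equal one for $|u|\le2^j$ and zero for $|u|\ge2^{j+1}$.

Choose $q$ with $2^{q+1}\le n<2^{q+2}$. Put $\nu=\lceil\zeta\rceil+1$, and let $\beta$ be the least power of two that is at least $2+k/L$. If $k\ge10\nu\beta$, let $M$ be the largest power of two at most $k/(5\nu)$ and put $r=M/\beta$. Otherwise put $r=2$. In both cases $r=2^{p+1}$ with $0\le p\le q$.

### 3.1 Phase 1: Full Averages on Long Diagonals

Long diagonals are averaged as in FedTinyTS,

$$\Phi_0(G)[a,b]=\big(1-V_q(L-1-|a-b|)\big)\,\Pi(G)[a,b].$$

### 3.2 Phase 2: Prefix Averages on Intermediate Diagonals

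Every distinct averaging length adds to the distortion, so many diagonals should share one length. Put $D=\lceil\frac12\log\xi\rceil$ and $\tau=\lceil(q-p)/D\rceil$. Choose integers $p=j_0<\dots<j_\tau=q$ with gaps at most $D$. On $[0,n)^2$, define

$$Y_t=(V_{j_{t+1}}-V_{j_t})\cdot\mathsf A_{[0,2^{j_t})}(X),\qquad 0\le t<\tau.$$

The first two phases have Toeplitz output and together use at most $L$ values.

### 3.3 Phase 3: Bisection of the Corner

The extra values describe an $r\times r$ matrix $\Xi(X)$. If $k<10\nu\beta$, take $\Xi(X)=\mathsf A_{\{0\}}(X)$ on $[0,2)^2$. Otherwise set

$$\ell_i=\max\{1,\;M\beta^{-2^{\nu-i}}\},\qquad 0\le i\le\nu.$$

Since $\beta^{2^\nu}\ge L^2\ge M$, we have $\ell_0=1$ and $\ell_\nu=r$. Partition $[0,r)$ into the classes $\{0\}$ and $[\ell_i,\ell_{i+1})$, some possibly empty. Copy the entry $X[0,0]$, and use $\mathsf R_{\ell_i}(X)$ on each square $[\ell_i,\ell_{i+1})^2$.

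To fill the other entries, bisect the list of classes recursively. When an interval $[x,y)$ is cut at $\ell_h$, use $\mathsf R_{\ell_h}(X)$ on $[x,\ell_h)\times[\ell_h,y)$ and $\mathsf R_{\ell_h}(X^\top)^\top$ on the transposed rectangle. The complete compressor is

$$\Phi(G)=\Phi_0(G)+\mathsf e\Big(\sum_{t<\tau}Y_t+V_p\cdot\Xi(X)\Big).\tag{2}$$

## 4 PERFORMANCE ANALYSIS

### 4.1 Evaluation Criterion

**Proposition 1 (Distortion determines the safe range).** *Let $\Phi$ be a compressor with distortion $K$. It preserves positive semidefiniteness if and only if $K=1$. If $K>1$, the least condition number of a positive definite $G$ for which $\Phi(G)$ is not positive definite is $(K+1)/(K-1)$.*

*Proof.* A positive definite matrix with condition number $\kappa$ is a positive multiple of $I+\delta E$, where $\|E\|\le1$ and $\delta=(\kappa-1)/(\kappa+1)$. Exactness gives $\Phi(I+\delta E)\succeq(1-K\delta)I$. Conversely, some $E$ of norm one makes $-K$ an eigenvalue of $\Phi(E)$. Then $\Phi(I+E/K)$ is singular, and $\Phi(I+E)$ has a negative eigenvalue if $K>1$. Continuity covers singular inputs when $K=1$. □

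Every positive definite $G$ is the Gram moment of $L$ windows from separate channels, namely the rows of $\sqrt L\,G^{1/2}$.

### 4.2 Communication Cost

**Theorem 1 (Payload–distortion trade-off).** *There are absolute constants $c,C>0$ such that, for all integers $L\ge2$ and $k\ge0$,*

$$c\Big(\sqrt{\frac{\xi}{\log\xi}}+\log\zeta\Big)\le K(L,L+k)\le C\Big(\sqrt{\frac{\xi}{\log\xi}}+\log\zeta\Big).$$

Propositions 2–4 prove the theorem. Table 1 lists its main regimes. Plain diagonal averaging has distortion at least $c\sqrt{\log L}$ (Section B.4), so it is suboptimal even at its own payload.

**Table 1:** Least distortion for fixed $0<\varepsilon<1$ and large $L$. Constants in the first two rows depend on $\varepsilon$.

| Payload $m$ | Order of $K(L,m)$ |
|---|---|
| $L\le m\le L+L^{1-\varepsilon}$ | $\sqrt{\log L/\log\log L}$ |
| $(1+\varepsilon)L\le m\le L(\log L)^{1/\varepsilon}$ | $\log\log\log L$ |
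| $m=\lceil L^{1+\varepsilon}\rceil$ | $\log\log(4+1/\varepsilon)$ |

### 4.3 Preserving Positive Semidefiniteness

**Theorem 2 (Positivity threshold).** *There is an absolute constant $C$ such that, for $L\ge2$, every compressor with payload $m$ and distortion $1+\eta$ satisfies*

$$m\ge(1-C\eta)\big\lfloor (L+1)^2/4\big\rfloor .$$

*A compressor preserving positive semidefiniteness exists if and only if $m\ge\lfloor(L+1)^2/4\rfloor$.*

At the history length $L=96$ used by FedTinyTS, the threshold is 2,352 values, against 96 for the lag profile. By Proposition 1, every compressor with $m\le L^2/8$ sends some matrix of absolutely bounded condition number to a singular matrix.

## 5 CONCLUSION

No subquadratic linear summary that is exact on stationary moments can remove the separate conditioning assumption. A small increase in payload does make that assumption much weaker asymptotically, and Theorem 1 gives the full rate of exchange. These are worst-case results over all Gram moments. The constants are not optimized, and we report no experiments. Nonlinear repairs such as eigenvalue clipping lie outside the model, and we leave the trade-off for nonlinear reconstruction open.

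## A MATHEMATICAL NOTATION

Indices start at zero, and intervals of indices contain only integers. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. Adjoints refer to the Frobenius inner product, so $\Phi^*$ has norm $\|\Phi\|$ with respect to the trace norm. We write $e_a$ for a coordinate vector, $\mathbf 1_I$ for the indicator vector of $I$, and $D_\omega=\operatorname{diag}(e^{\mathrm ia\omega})_a$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Scale parameters are local to each subsection.

## B THEORETICAL ANALYSIS

### B.1 Norm Estimates

For finitely supported $g$, put $\hat g(\omega)=\sum_ug(u)e^{-\mathrm iu\omega}$, $\|g\|_A=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g|$, and $\Delta g(u)=g(u+1)-g(u)$.

**Lemma 1 (Multipliers, overlaps and strips).**

*(a) Multiplying entry $(a,b)$ by $g(a+b)$, or by $g(b-a)$, has operator norm at most $\|g\|_A$. Tents $(1-|u-u_0|/B)_+$ with integer $u_0,B$ have $A$-norm one, so $\|V_j\|_A\le3$. Also $\|g\|_A\le C(L^{-1/2}\|g\|_2+L^{1/2}\|\Delta g\|_2)$.*

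*(b) If each row is nonzero in at most $d$ of the matrices $X_i$, then $\|\sum X_i\|^2\le d\sum\|X_i\|^2$. The same holds for columns.*

*(c) $\|\mathsf R_\ell(X)\|\le2\|X\|$. For an integer $t\ge1$, the restriction of $\mathsf A_I(X)$ to at most $t|I|$ consecutive rows has norm at most $2\sqrt t\,\|X\|$.*

*Proof.* (a) We have $g\cdot X=\frac1{2\pi}\int\hat g(\omega)D_\omega XD_\omega\,d\omega$, and similarly with $D_{-\omega}XD_\omega$. The transform of a tent is a modulated Fejér kernel. For the last bound, split the integral at $|\omega|=1/L$. Apply Cauchy–Schwarz and Parseval to $\hat g$ on the inner part and to $(e^{\mathrm i\omega}-1)\hat g$ on the outer part.

(b) Let $P_i$ project onto the nonzero rows of $X_i$. For unit $x,y$, we have $|y^\top\sum X_ix|\le\sum\|P_iy\|\|X_i\|$ and $\sum\|P_iy\|^2\le d$.

(c) Each shifted matrix $(X[a+s,b-s])_{a,b}$ has norm at most $\|X\|$. The matrix $\ell\,\mathsf R_\ell(X)$ is a sum of $2\ell-1$ row restrictions of such shifts. On $|I|$ consecutive rows, $|I|\mathsf A_I(X)$ is a sum of $2|I|-1$ of them. Apply (b) to $t$ groups of rows. □

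### B.2 Distortion of the Construction

**Proposition 2 (Upper bound).** *Equation 2 defines a compressor with payload $L+k$ and distortion at most $C(\sqrt{\xi/\log\xi}+\log\zeta)$.*

*Proof.* **Exactness.** Where $Y_t$ is nonzero, $2^{j_t}<a+b<n$. Its average therefore reads only entries inside the corner. Whenever Phase 3 evaluates $\mathsf R_\ell$ at $(a,b)$, we have $b\ge\ell$, and the rows read satisfy $|\rho-a|<\ell$. These entries also lie inside the corner when $a+b<r$, which covers the support of $V_p$. On Toeplitz input every average thus returns the correct value. The cutoffs $1-V_q$, $V_{j_{t+1}}-V_{j_t}$ and $V_p$ sum to one.

**Payload.** All terms except the last have Toeplitz output, as does the last when $k<10\nu\beta$. Otherwise $\ell_{i+1}^2\le M\ell_i$. The square $[\ell_i,\ell_{i+1})^2$ meets at most $\ell_{i+1}/\ell_i$ strips and $2\ell_{i+1}$ antidiagonals, so it uses at most $2M$ values. Each of the $2\nu$ rectangles meets one strip and uses at most $2r\le M$ values. Hence $\operatorname{rank}\Xi\le1+4\nu M\le k$.

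**Phase 1.** Let $\|G\|\le1$. We have $\Phi_0(G)[a,b]=g(b-a)\sum_{|s|<L}G[a+s,b+s]$, where

$$g(l)=\frac{1-V_q(L-1-|l|)}{L-|l|}\quad(|l|<L)$$

and $g=0$ elsewhere. Since $g$ vanishes unless $L-|l|>2^q\ge L/12$, we have $|g|\le C/L$ and $|\Delta g|\le C/L^2$. Lemma 1(a) gives $\|g\|_A\le C/L$, so $\|\Phi_0(G)\|\le C$.

**Phase 2.** Put $U_t=[2^{j_t-1},2^{j_{t+1}+1})$. Intervals whose indices differ by at least three are disjoint. Split the symmetric matrix $Y_t$ into three parts.

- The part with $a<2^{j_t-1}$ has its columns in $U_t$. Its norm is at most $12$ by Lemma 1(a,c).
- The part with $b<2^{j_t-1}$ is its transpose.
- The remainder lies in $U_t\times U_t$ and has norm at most $12\sqrt{2^{D+1}}$.

Sum the first two kinds using Lemma 1(b). The remainders form three block-diagonal families. Therefore

$$\Big\|\sum_tY_t\Big\|\le24\sqrt{3\tau}+36\sqrt{2^{D+1}}.\tag{3}$$

In both cases of its definition, $r\ge(k+1)/(20\nu\beta)$. Since $\beta\le2(2+k/L)$, this gives $q-p\le\log(L/r)\le\xi+\log(80\nu)$. Also $2^D\le2\sqrt\xi$. Thus (3) is at most $C(\sqrt{\xi/\log\xi}+\sqrt{\log\zeta})$.

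**Phase 3.** If $k<10\nu\beta$, then $\|\Xi(X)\|\le C$. Otherwise each block has norm at most two. The diagonal squares have disjoint rows and disjoint columns, as do the rectangles at any one depth of the bisection. Hence $\|\Xi(X)\|\le2+2\lceil\log(\nu+1)\rceil\le C\log\zeta$. Multiplication by $V_p$ costs a factor of three. □

### B.3 Reading Weights of an Arbitrary Compressor

Through Section B.5, fix any compressor $\Phi$ with payload $m=L+k$ and distortion $K\ge1$. We may assume $L\ge8$, since otherwise $\xi$ and $\zeta$ are bounded. Put $\Lambda=\lceil1600K^2\rceil$. On real $n\times n$ matrices define

$$F(X)=\mathsf c\big(\Phi(\mathsf e(X+X^\top))\big).$$

Then $\|F\|\le2K$ and $\operatorname{rank}F\le m$. The range of $\Phi$ contains the $L$-dimensional Toeplitz space. Consequently, $\operatorname{rank}(\Psi F)\le k$ whenever the linear map $\Psi$ vanishes on Hankel matrices.

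For $0\le\rho\le u/2$ and $u<n$, let $E_{u,\rho}=e_\rho e_{u-\rho}^\top$, halved when $\rho=u/2$. For $a+b<n$, define

$$W_{ab}(\rho)=F(E_{a+b,\rho})[a,b].$$

This is the weight with which output $(a,b)$ reads position $\rho$ of its own folded antidiagonal. Exactness gives

$$\sum_{0\le\rho\le(a+b)/2}W_{ab}(\rho)=1.\tag{4}$$

The weights may be negative. We control them by the inequality

$$|\operatorname{Tr}(\Psi F)|\le2K\,\|\Psi\|\operatorname{rank}(\Psi F),\tag{5}$$

which holds because every eigenvalue of an operator is bounded in modulus by its norm.

**Lemma 2 (Two kinds of position carry little weight).**

*(a) Let $\mathcal A,\mathcal B\subset[0,n)$ be intervals and $s$ an integer. Suppose $a+b<n$ and $0\le a+s<(a+b)/2$ on $\mathcal A\times\mathcal B$. Then $|\sum_{a\in\mathcal A,b\in\mathcal B}W_{ab}(a+s)|\le2Km$.*

*(b) For positive integers $R,Q$ with $2R\le Q\le n$, there is a matrix $Z$ with $\|Z\|\le4K\sqrt{RQ}$ such that $Z[a,b]=\sum_{\rho<R}W_{ab}(\rho)$ whenever $2R\le a+b<Q$.*

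Small rank prevents outputs from reading only their immediate neighbors. Small norm prevents many outputs from reading only the first few rows.

*Proof.* (a) The map $\Psi(Y)=\sum_{\mathcal A\times\mathcal B}Y[a,b]\,e_{a+s}e_{b-s}^\top$ is a contraction. The stated sum is $\operatorname{Tr}(\Psi F)$, so (5) applies.

(b) Separating real and imaginary parts shows that the complexification of $F$ has norm at most $4K$. For $X=\mathbf 1_{[0,R)}\mathbf 1_{[0,Q)}^\top$, take

$$Z=\frac1{2\pi}\int_{-\pi}^{\pi}D_{-\omega}F(D_\omega XD_\omega)D_{-\omega}\,d\omega .$$

The integral retains at $(a,b)$ exactly the contributions of inputs on the antidiagonal $a+b$. Finally, $\|X\|=\sqrt{RQ}$. □

### B.4 Lower Bound for Few Extra Values

**Proposition 3 (First lower bound).** *$K\ge c\sqrt{\xi/\log\xi}$.*

*Proof.* Put $A=k+1$, $R_j=A\Lambda^{2j}$ and $B_j=\Lambda R_j$. Let $\tau$ count the $j\ge0$ with $3B_j\le n$. Fix such a $j$ and drop its subscript. The tent $\mu(u)=(1-|u-2B|/B)_+$ has sum $B$. For $A'\le B$, define

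$$\theta(A')=\frac1{A'B}\sum_u\mu(u)\sum_{a<A'}\sum_{\rho<R}W_{a,u-a}(\rho).$$

Lemma 2(b) with $Q=3B$ gives

$$|\theta(B)|=B^{-2}\big|\mathbf 1_{[0,B)}^\top(\mu\cdot Z)\mathbf 1_{[0,3B)}\big|\le12K/\sqrt\Lambda .$$

Let $\Psi(Y)$ be the restriction of $\mu\cdot(\mathsf A_{[0,A)}(Y)-\mathsf A_{[0,B)}(Y))$ to rows $[0,R)$. This map vanishes on Hankel matrices and has norm at most $4\sqrt{R/A}$ by Lemma 1. Expanding in matrix units gives $\operatorname{Tr}(\Psi F)=B(\theta(A)-\theta(B))$. By (5),

$$|\theta(A)-\theta(B)|\le 8Kk\sqrt{R/A}/B\le8K/\Lambda .$$

Thus $|\theta(A)|\le20K/\sqrt\Lambda\le1/2$.

Now choose $a$ uniformly from $[0,A)$ and, independently, $u_j$ with law $\mu_j/B_j$. Set $X_j=\sum_{R_j\le\rho\le u_j/2}E_{u_j,\rho}$. By (4), $\mathbb E\,F(X_j)[a,u_j-a]\ge1/2$. The $X_j$ are contractions supported in the disjoint squares $[R_j,3B_j)^2$. Independent uniform signs $\epsilon_j$ therefore give

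$$\frac\tau2\le\mathbb E\Big[e_a^\top F\Big(\sum_j\epsilon_jX_j\Big)\sum_j\epsilon_je_{u_j-a}\Big]\le2K\sqrt\tau.\tag{6}$$

Hence $\tau\le16K^2$. Since $n<3A\Lambda^{2\tau+1}$, we obtain $\xi\le CK^2\log(2K)$. This proves the claim when $K\le\xi$, and the other case is immediate. □

For $\Phi=\Pi$, take $a=0$, $u_j=4^j<n$ with $j\ge1$, and rows $u_j/4\le\rho\le u_j/2$. These rows have total weight at least $1/2$, and the corresponding $X_j$ have disjoint rows and columns. Equation 6 then gives $\|\Pi\|\ge c\sqrt{\log L}$.

### B.5 The Triple-Logarithmic Lower Bound

We will show that an output with row at scale $i$ and column at scale $j$ must read from scales between $i$ and $j$. The next lemma produces a test against any allocation of those readings.

**Lemma 3 (Random Cantor test).** *Suppose real numbers $w_{ij}(h)$, for $1\le i<j\le3^d$ and $i\le h\le j$, satisfy $\sum_h|w_{ij}(h)|\ge1/2$ for each pair. There are a set $S$ of $2^d$ indices and numbers $f_h(i,j)$, zero unless $i,j\in S$ and $i\le h\le j$, such that*

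$$\sum_{i<j}f_h(i,j)^2\le2\quad\text{for every }h,\qquad \sum_h\sum_{i<j}f_h(i,j)w_{ij}(h)\ge\frac{d\,|S|}{16}.$$

*Proof.* Identify the indices, in order, with the leaves of a ternary tree of height $d$. Each internal vertex independently marks a uniformly chosen pair of its three child edges. A vertex is selected when every edge on its path from the root is marked. Let $S$ be the set of selected leaves.

Let $v(h)$ be the lowest selected ancestor of the leaf $h$, allowing $h$ itself. Let $t(i,j)$ be the height of the lowest common ancestor of $i$ and $j$. Put

$$f_h(i,j)=2^{-t(i,j)}\operatorname{sign}w_{ij}(h)$$

if $i,j\in S$, $i\le h\le j$, and at least one of $i,j$ descends from $v(h)$. Put $f_h(i,j)=0$ otherwise.

Suppose $v(h)$ has height $t_0$. The lowest common ancestor of a contributing pair is a selected ancestor of $h$, so it has height $t\ge t_0$. At most $2^{t_0}2^t$ pairs contribute at height $t$. Thus $\sum f_h(i,j)^2\le\sum_{t\ge t_0}2^{t_0-t}\le2$.

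Fix $i\le h\le j$ with $i<j$, and condition on $i,j\in S$. Let $v$ be the lowest ancestor of $h$ on the root path of $i$ or $j$. If $v=h$, the descent condition holds. Otherwise the edge from $v$ toward $h$ is unmarked with conditional probability at least $1/2$, and then $v(h)=v$. It follows that

$$\mathbb E\sum_h\sum_{i<j}f_h(i,j)w_{ij}(h)\ge\frac14\,\mathbb E\sum_{\substack{i<j\\ i,j\in S}}2^{-t(i,j)}=\frac14\sum_{t=1}^d2^{d-t}\,4^{t-1}\,2^{-t}=\frac{d\,2^d}{16}.$$

Some outcome attains at least this expectation. □

We use the noncommutative Khintchine inequality of Lust-Piquard & Pisier (1991) in the following dual form. For finite families of matrices $Z_i,X_i$ and independent uniform signs $\epsilon_i$,

$$\Big|\sum_i\langle Z_i,X_i\rangle\Big|\le C\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|,\Big\|\sum_iX_i^\top X_i\Big\|\Big\}^{1/2}\;\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|_1 .\tag{7}$$

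The constant is independent of the dimension and of the number of matrices.

**Proposition 4 (Second lower bound).** *$K\ge c\log\zeta$.*

*Proof.* **Scales.** Start from $\lfloor n/4\rfloor$ and iterate $\ell\mapsto\lfloor\ell^2/(4\Lambda m)\rfloor$. List the positive terms as $\ell_0<\dots<\ell_\nu$. The numbers $z_i=8\Lambda m/\ell_i$ satisfy

$$z_{i-1}\le z_i^2,\qquad z_0\ge\sqrt L,\qquad z_\nu\le C\Lambda(1+k/L).$$

The middle inequality uses $\ell_0^2<4\Lambda m$. Therefore

$$\frac{\log L}{\log(2+k/L)}\le C\,2^\nu\log(2K).\tag{8}$$

It suffices to prove $\nu\le2^{CK}$, since (8) then gives $\zeta\le2^{CK}$. We may assume $\nu\ge3$.

Put $t_i=4\ell_{i-1}$ for $1\le i\le\nu+1$, and call $[t_h,t_{h+1})$ *band $h$*. For $1\le i\le\nu$,

$$t_i\le\frac{\ell_i^2}{\Lambda m}\le\frac{\ell_i}{\Lambda}.\tag{9}$$

**Retained positions.** Choose all $a_i,b_i$ independently and uniformly from $[\ell_i,2\ell_i)$. For $1\le i<j\le\nu$, consider the positions $0\le\rho\le(a_i+b_j)/2$. Discard those with $\rho<t_i$ and those with $|\rho-a_i|<t_i$. By (9), the two discarded intervals are disjoint and lie below the midpoint.

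Lemma 2(b), with $R=t_i$ and $Q=4\ell_j$, and Lemma 2(a) give respectively

$$\Big|\mathbb E\sum_{\rho<t_i}W_{a_ib_j}(\rho)\Big|\le8K\sqrt{\frac{t_i}{\ell_i}}\le\frac15,\qquad \Big|\mathbb E\sum_{|s|<t_i}W_{a_ib_j}(a_i+s)\Big|\le\frac{4Kmt_i}{\ell_i\ell_j}\le\frac1{400}.$$

Every retained position lies in a band $h$ with $i\le h\le j$. Let $w_{ij}(h)$ be the expected total weight of the retained positions in band $h$. Equation 4 gives $\sum_hw_{ij}(h)\ge1/2$. Apply Lemma 3 with $d=\lfloor\log_3\nu\rfloor$ to obtain deterministic $S$ and $f$.

A retained position $\rho$ in band $h$ satisfies

$$t_h/2\le|\rho-a_i|<t_{h+1}.\tag{10}$$

For $h=i$, the lower bound is the retention rule. For $h>i$, it follows from $a_i<2\ell_{h-1}=t_h/2$. The upper bound holds because both $\rho$ and $a_i$ lie in $[0,t_{h+1})$. Each value of $\rho-a_i$ is therefore compatible with at most two bands.

**Test matrices.** Fix the $a_i,b_j$ and signs $\epsilon'_j$. Write $h(\rho)$ for the band of $\rho$. For $i<j$ in $S$, define

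$$X_{ij}=\sum_{\rho\text{ retained}}f_{h(\rho)}(i,j)\,E_{a_i+b_j,\rho},\qquad X_i=\sum_{j\in S,\;j>i}\epsilon'_jX_{ij}.$$

The nonzero columns of $X_{ij}$ lie in $[\ell_j/2,4\ell_j)$, which is inside band $j$. Hence $\sum_iX_iX_i^\top=\sum_{i<j}X_{ij}X_{ij}^\top$. This matrix is diagonal, and its entry at $\rho$ is at most $\sum_{i<j}f_{h(\rho)}(i,j)^2\le2$.

For the other square function, stack the $X_i$ vertically. Label row $(i,\rho)$ by $\rho-a_i$, and label a column $\gamma$ in band $j$ by $b_j-\gamma$. A nonzero entry joins a row and column with equal labels. After permuting rows and columns, the stack is thus block diagonal, with one block for each label.

Each block has at most one entry for each pair $(i,j)$, and by (10) it involves at most two arrays $f_h$. Its squared Frobenius norm is at most four. Thus $\|\sum_iX_i^\top X_i\|\le4$.

**Applying the test.** Put $x=\sum_{j\in S}\epsilon'_je_{b_j}$ and $Z_i=F^*(e_{a_i}x^\top)$. For all signs $\epsilon_i$,

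$$\Big\|\sum_{i\in S}\epsilon_iZ_i\Big\|_1\le2K\Big\|\sum_{i\in S}\epsilon_ie_{a_i}\Big\|\,\|x\|=2K|S|.$$

Equation 7 now gives $\sum_ie_{a_i}^\top F(X_i)x\le CK|S|$. Averaging over independent uniform $\epsilon'_j$ turns the left side into $\sum_{i<j}F(X_{ij})[a_i,b_j]$. Averaging over the $a_i,b_j$ then yields

$$\frac{d\,|S|}{16}\le\sum_h\sum_{i<j}f_h(i,j)w_{ij}(h)\le CK|S|.$$

Hence $d\le CK$ and $\nu\le2^{CK}$. □

### B.6 Proof of the Positivity Threshold

*Proof of Theorem 2.* Let $J$ reverse the coordinates. Forward–backward averaging, $G\mapsto(G+JGJ)/2$, fixes symmetric Toeplitz matrices and preserves positive semidefiniteness. Its range consists of the symmetric matrices commuting with $J$. That space has dimension

$$m_*=\binom{\lceil L/2\rceil+1}{2}+\binom{\lfloor L/2\rfloor+1}{2}=\Big\lfloor\frac{(L+1)^2}4\Big\rfloor .$$

By Proposition 1, it remains to prove $m\ge(1-C\eta)m_*$. We may assume $\eta\le1$. Let $\mathcal E$ be the range of $\Phi^*$, so $\dim\mathcal E\le m$.

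Fix $\sigma=\pm1$. Normalize the nonzero vectors $e_a+\sigma e_{L-1-a}$, $0\le a\le(L-1)/2$, to obtain an orthonormal basis $(f_a)$ of the $\sigma$-eigenspace of $J$. Let $v$ be zero, $\pm f_a/20$, or $(f_a+f_b)/20$, with $a,b\ge1$. Put

$$\phi=e_0+v/2,\qquad y=\phi+\sigma J\phi=\sqrt2f_0+v .$$

We first construct a Toeplitz matrix with kernel spanned by $y$, using the classical Bernstein–Szegő identity. The polynomial $\phi(z)=\sum_a\phi[a]z^a$ satisfies $\phi(0)=1$ and $|\phi(z)-1|\le1/10$ on the closed unit disc. Let $T_0$ be the Toeplitz matrix with symbol $|\phi|^{-2}$. Then $\|T_0-I\|\le1/4$ and

$$(T_0\phi)[a]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{-\mathrm ia\omega}}{\overline{\phi(e^{\mathrm i\omega})}}\,d\omega=\mathbf 1\{a=0\}.$$

Since $T_0$ commutes with $J$, we get $T_0y=e_0+\sigma e_{L-1}$. The Toeplitz matrix

$$T=T_0-\sigma(e_0e_{L-1}^\top+e_{L-1}e_0^\top)$$

therefore annihilates $y$. It is within $1/4$ of a matrix with eigenvalues $0,1,\dots,1,2$. With $P=yy^\top/\|y\|^2$ and $Q=I-P$, Weyl's inequality gives $\frac34Q\preceq T\preceq\frac94Q$.

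Write $A=\Phi^*(P)=A_+-A_-$ in positive and negative parts. Exactness gives $\operatorname{Tr}A=1$ and $\langle A,T\rangle=0$. Since $\|A\|_1\le1+\eta$, we have $\operatorname{Tr}A_-\le\eta/2$. The identity $\langle A_+,T\rangle=\langle A_-,T\rangle$ then gives $\langle A,Q\rangle\le\langle A_+,Q\rangle\le3\eta/2$. Consequently,

$$\|A-P\|_F^2=\|A\|_F^2-1+2\langle A,Q\rangle\le(1+\eta)^2-1+3\eta\le6\eta .$$

Every such $yy^\top$ is thus within Frobenius distance $C\sqrt\eta$ of $\mathcal E$.

By polarization, each matrix $f_af_a^\top$ or $(f_af_b^\top+f_bf_a^\top)/\sqrt2$, with $a\ne b$ and index zero allowed, is a combination of at most four matrices $yy^\top$ with absolutely bounded coefficients. Over both signs $\sigma$, we obtain $m_*$ orthonormal matrices $Y$, each within $C\sqrt\eta$ of $\mathcal E$. If $P_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$, then

$$m\ge\dim\mathcal E\ge\sum_Y\|P_{\mathcal E}Y\|_F^2\ge(1-C\eta)\,m_* .\qquad\square$$
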